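# L-IMPL: A Query-Optimal Solver for Sufficiently Smooth, Randomly Perturbed BBO Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative solvers for parameterized black-box optimization (BBO) keep several modes instead of committing to one solution. We determine what this is worth in function evaluations. We study $C^s$ families on a cube, with $d$ decision variables, $p$ parameters and interior minimizers, perturbed by a small random polynomial and queried without noise. An $(\alpha,\delta)$-minimization policy must be $\alpha$-optimal with probability at least $1-\delta$ at every parameter. Let $k=\lfloor 1/(1-\delta)\rfloor$. If $s\ge 4k+2$ and $p>k(k+1)$, learning such a policy takes $\Theta(\alpha^{-(p-k)/s})$ queries as $\alpha\to0$, and a list of $k$ candidates attains this rate. Each extra mode thus removes one parameter dimension. For arbitrary $p$ and $k$, and $s$ large in terms of $d,p,k$, we also find the exact exponent. It shows that, for large $s$, the gain stops after about $2\sqrt p$ modes. The exponents do not depend on $d$, although the constants do.

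## I. Introduction

Amortized optimization spends computation in advance so that new instances of a family $\min_x f(x;\xi)$ can be solved cheaply [2]. For non-convex families the minimizer can jump as $\xi$ varies, which has motivated solvers that output a distribution over solutions [1], [3].

Hu and Li [1] formalize this idea as a *minimization policy*: a conditional distribution that puts mass $1-\delta$ on the $\alpha$-optimal set of every instance. Their algorithm, D-IMPL, learns one by repeatedly reweighting and refitting a diffusion model. For Lipschitz objectives in dimension $d$, under assumptions on the score class, their analysis prescribes a first-round sample size of order at least $\alpha^{-6d}$. This leaves three basic questions. How many queries does a minimization policy need? Is a multi-modal policy cheaper to learn than a deterministic solution map? Is iteration necessary?

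We answer these questions in a smoothed model [4]. The objective is an arbitrary $C^s$ family with interior minimizers, plus a small random polynomial, and evaluations are exact. Write $p$ for the dimension of $\xi$ and $k=\lfloor1/(1-\delta)\rfloor$. Our contributions are an algorithm, List-based Iterative Minimization Policy Learning (L-IMPL), and lower bounds against all learners. Together they show the following.

- **Each mode removes one dimension.** For $s\ge4k+2$ and $p>k(k+1)$, the optimal number of queries is $\Theta(\alpha^{-(p-k)/s})$.
- **The gain saturates.** For $s\ge s_0(d,p,k)$ we determine the exponent for all $p$ and $k$. For large $s$, flat minima limit the saving to about $2\sqrt p$ dimensions.
- **Iteration is necessary.** For $s\ge4k+2$ and $k<p$, non-adaptive learners need $\Omega(\alpha^{-(d+p)/s})$ queries.
- **Covering every minimizer is cheaper than naming one.** For $p\ge3$ and $s\ge4p+6$, a list of $p+1$ points that approximates the entire minimizer set takes polynomially fewer queries to learn than any deterministic solution map.

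Section II gives the setting, Section III the algorithm, and Section IV the results. The proofs are in the Appendix.

### A. Related Work

For a single $C^s$ objective, the worst-case cost of global optimization is of order $\alpha^{-d/s}$ [5]. Adaptive partitioning does better on benign instances [6], and the instance-dependent cost of certified Lipschitz optimization is known [7], [8]. L-IMPL is a partitioning method in this tradition, with a new stopping rule. Smoothed complexity of first-order methods is studied in [9].

For families, Lipschitz contextual bandits have minimax rates governed by $d+p$ [10], [11]. The decision dimension leaves the exponent under convexity [11], and memory bounds for convex parametric problems are given in [12]. The exponent $(p-1)/s$, our case $k=1$, is familiar from active learning of a smooth decision boundary [13].

Multiple predictions are known to help in algorithms with predictions [14], list classification [15] and learning from demonstrations [16]. We know of no earlier result that determines how their number affects the query exponent of non-convex parametric optimization.

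The qualitative geometry is classical. Generic families have Maxwell sets and $A_u$ singularities of known codimension [17], and generic $p$-parameter problems have at most $p+1$ coexisting minimizers (compare [18]). We need estimates that hold at finite smoothness and remain sharp when minimizers nearly collide. Our counting argument follows Yomdin's approach to quantitative Sard theorems [19]. The use of Kergin interpolation for colliding critical points is due to Gass and Stecconi [20].

## II. Settings

Let $\mathcal X=[0,1]^d$ and $\Xi=[0,1]^p$ with $d,p\ge1$, and let $s$ be an integer. The objective is
$$f(x;\xi)=f_0(x;\xi)+q(x).$$

**Assumption 1 (Smooth Family with Interior Minimizers).** The function $f_0$ is $C^s$, and its partial derivatives of order at most $s$ are bounded by $1$ in absolute value. For all $\xi$ and all $x\in\partial\mathcal X$, we have $f_0(x;\xi)\ge\min f_0(\cdot;\xi)+m$.

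**Assumption 2 (Random Perturbation).** The polynomial $q$ has degree at most $s-1$, and its coefficients are independent and uniform on $[-\rho,\rho]$.

We fix $0<m\le m_0(d,p,s)$ and $0<\rho\le\rho_0(d,p,s,m)$. In particular, $f$ has derivatives bounded by $2$ and boundary margin $m/2$. The learner knows neither $f_0$ nor $q$. A query returns the exact value of $f$ at a chosen point $(x,\xi)$.

### A. Minimization Policies and Lists

Write $f^\star(\xi)=\min_x f(x;\xi)$ and $L_\alpha(\xi)=\{x: f(x;\xi)\le f^\star(\xi)+\alpha\}$. Following [1], but with a non-strict inequality, for $\delta\in[0,1)$ we call $\pi$ an *$(\alpha,\delta)$-minimization policy* if
$$\pi\big(L_\alpha(\xi)\mid\xi\big)\ge1-\delta\qquad\text{for all }\xi\in\Xi .$$

A *$k$-list solver* assigns to each $\xi$ at most $k$ points, one of which lies in $L_\alpha(\xi)$. Evaluating them at inference time yields an $\alpha$-optimal solution with certainty. Sampling one uniformly gives an $(\alpha,1-1/k)$-minimization policy. A deterministic solution map is the case $k=1$.

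### B. Auxiliary Definitions

Let $N(\alpha,\delta)$ be the least $N$ for which some randomized adaptive learner makes at most $N$ queries and, for every admissible $f_0$, outputs an $(\alpha,\delta)$-minimization policy with probability at least $2/3$. The probability is over $q$ and the learner's randomness.

Define
$$G(u)=\frac{u\,(p+1-u)}{u+1},\qquad e_k=\max\Big\{\frac{p-k}{s},\ \max_{1\le u\le k,\ u\text{ odd}}\frac{G(u)}{s-1}\Big\}.$$
Let $\bar e_k$ be the same expression with $u$ ranging over all integers $1\le u\le k$.

The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $d,p,s,m,\rho,\delta$, but not on $f_0$ or $\alpha$. The accuracy $\alpha$ is always sufficiently small.

## III. Algorithm Design

### A. Candidate Sets

L-IMPL works with closed dyadic cubes $R\subset\mathcal X\times\Xi$ of side $h=1,\frac12,\frac14,\dots$. To *probe* $R$, it queries a tensor grid of $s^{d+p}$ points in $R$ and forms the interpolating polynomial $f_R$. By Taylor's theorem there is a constant $B$ such that, with $\tau=Bh^{s-1}$,
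$$|f-f_R|\le\tau h/4,\qquad|\nabla_x(f-f_R)|\le\tau/4 \tag{1}$$
at all points of the domain within distance $h$ of $R$.

At each level some cubes are *active*, and some parameters are still *open*. For open $\xi$, let $\hat f^\star(\xi)$ be the least value of $f_R(x;\xi)$ over active $R$ and $(x,\xi)\in R$. The *candidate set* $S_h(\xi)$ consists of those $x$ for which some active $R\ni(x,\xi)$ satisfies
$$f_R(x;\xi)\le\hat f^\star(\xi)+\tau h/2,$$
$$f_R(x;\xi)\le f_R(y;\xi)+\tau|x-y|/4\quad\text{for all }y\in\mathcal X\text{ with }|x-y|\le h .$$

### B. The L-IMPL Algorithm

Nearby candidates have nearly equal values, so one can stand for the others. The algorithm closes a parameter as soon as $k$ points stand for all its candidates. It does not find out which of them is best.

**Algorithm 1 (L-IMPL).** Start with $h=1$, the whole cube active, and all parameters open. Repeat the following.

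1. Probe all active cubes, and set $r=\alpha/(2\tau)$.
2. If $\tau h\le\alpha$, assign to each open $\xi$ any point of $S_h(\xi)$ and stop.
3. Close each open $\xi$ for which $S_h(\xi)$ has no $k+1$ points pairwise at least $2r$ apart. Assign to it a maximal $2r$-separated subset of $S_h(\xi)$.
4. Subdivide each active cube that contains a point $(x,\xi)$ with $\xi$ open and $x\in S_h(\xi)$. The children are the new active cubes. Halve $h$.

All these conditions are semialgebraic in the observed values, so they can be decided without further queries. We make no claim about running time.

**Lemma 1 (Correctness).** *For open $\xi$, the set $S_h(\xi)$ contains every minimizer, and every $x\in S_h(\xi)$ satisfies*
$$f(x;\xi)\le f(y;\xi)+\tau\min\{|x-y|,h\}\qquad\text{for all }y\in\mathcal X. \tag{2}$$
*L-IMPL always returns a $k$-list solver. If $\xi$ is closed in step 3, every minimizer is within $2r$ of an $\alpha$-optimal point of its list.*

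*Proof.* See Appendix B.

## IV. Theoretical Analysis

**Theorem 2 (Query Complexity of Minimization Policies).** *Under Assumptions 1 and 2, let $k=\lfloor1/(1-\delta)\rfloor$ and $s\ge4k+2$.*

*(a) We have $\alpha^{-e_k}\lesssim N(\alpha,\delta)\lesssim\alpha^{-\bar e_k}$. In particular, if $p>k(k+1)$, then*
$$N(\alpha,\delta)\asymp\alpha^{-(p-k)/s}.$$

*(b) There is $s_0(d,p,k)$ such that, for $s\ge s_0$,*
$$N(\alpha,\delta)\asymp\alpha^{-e_k}.$$

*Both upper bounds hold for the expected number of queries of L-IMPL.*

*Proof.* See Appendices C and D for the upper bounds, and Appendix E for the lower bound.

The two terms in $e_k$ come from two obstructions.

- Ties among $k+1$ wells occur on a parameter set of dimension $p-k$. Breaking them requires $h^s\lesssim\alpha$.
- Minima shaped like $t^{u+1}$, with $u$ odd, occur on a set of dimension $p+1-u$. There a gradient error $\tau$ costs $\tau^{1+1/u}$, and a bounded list reduces this only by a constant factor.

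For $\delta<1/2$ we have $k=1$ and $e_1=\bar e_1$, so a stochastic policy has the same optimal rate as a deterministic map. The saving appears when several candidates are produced and compared.

As $s\to\infty$, the effective dimension $s\,e_k$ tends to $\max\{p-k,p_*\}$, where
$$p_*=\max_{u\text{ odd}}G(u)=p-2\sqrt p+O(1).$$
For $p=20$ and $k=1,\dots,6$, it equals $19,18,\dots,14$. It equals $13.5$ for every larger $k$.

**Theorem 3 (Necessity of Iteration).** *In the setting of Theorem 2, suppose $k<p$. A learner that chooses all its queries before seeing any values needs $\Omega(\alpha^{-(d+p)/s})$ queries.*

*Proof.* See Appendix E.

**Corollary 4 (Covering the Minimizer Set).** *Under Assumptions 1 and 2, let $s\ge4p+6$ and run L-IMPL with $k=p+1$. Its expected number of queries is*
$$O\big(\alpha^{-(\sqrt{p+2}-1)^2/(s-1)}\big).$$
*With probability $1-O(\alpha^{1/s})$, every minimizer of every instance is within $O(\alpha^{1/s})$ of an $\alpha$-optimal point of its list. For $p\ge3$ this exponent is smaller than $(p-1)/s$, which is a lower bound on the exponent for deterministic maps.*

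*Proof.* See Appendix C.

## V. Conclusion

For sufficiently smooth, randomly perturbed families with interior minimizers, we determined the number of exact evaluations needed to learn a minimization policy. Keeping several modes saves queries because it avoids breaking ties, and the saving ends when flat minima dominate.

The threshold $s_0$ is not explicit. When $4k+2\le s<s_0$ and $p\le k(k+1)$, our two exponents can differ. Other open directions are noisy evaluations, parameter-dependent constraints, the dependence of the constants on $d$, and whether a trained diffusion model attains these rates.

## Appendix

### A. Notations and Technical Lemmas

Let $\mathcal P_D$ be the space of polynomials in $x$ of degree at most $D$, with the Euclidean norm $\|\cdot\|$ on coefficients.

Call a set *tame* if it is semialgebraic, lies in a ball of radius $O(1)$, and is described by $O(1)$ polynomials of degree $O(1)$. Their coefficients are unrestricted. We use the following standard facts [19], [21], [22].

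- **(S1)** Two points in one connected component of a tame set are joined within it by a tame, piecewise $C^1$ path. A tame function on an interval has $O(1)$ monotone pieces, so its total variation is at most a constant times its supremum norm.
- **(S2)** Given a coordinate projection to $\mathbb R^a$, a tame set has a tame subset of dimension at most $a$ that meets every connected component of every fiber.
- **(S3)** For $\varepsilon\ge h$, the part of a tame set of dimension at most $a$ in a ball of radius $\varepsilon$ is covered by $O((\varepsilon/h)^a)$ balls of radius $h$.
- **(S4)** (Puiseux's theorem with parameters.) Let $\Omega$ be a semialgebraic analytic manifold and $\Psi$ a bounded semialgebraic map on $\Omega\times(0,1)$. For some nonempty open $\Omega'\subset\Omega$, integer $l\ge1$ and $\varepsilon_0>0$, the map $\Psi(\sigma,\varepsilon^l)$ extends analytically from $\Omega'\times(0,\varepsilon_0)$ to $\Omega'\times(-\varepsilon_0,\varepsilon_0)$.

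**Lemma 5 (Two-Scale Covering).** *Suppose a set lies within $O(h)$ of a tame set of dimension at most $a+1$, and within $\varepsilon$ of a tame set of dimension at most $a$. Then it is covered by $O(h^{-a-1}(h+\varepsilon))$ balls of radius $h$.*

*Proof.* For $\varepsilon\ge1$, apply (S3) to the first tame set. Otherwise, the second gives a cover by $O((h+\varepsilon)^{-a})$ balls of radius $h+\varepsilon$. Within each, the first gives a cover by $O(((h+\varepsilon)/h)^{a+1})$ balls of radius $h$. ∎

The *Kergin interpolant* of $F$ at nodes $z_0,\dots,z_D\in\mathcal X$ is
$$K F(x)=\sum_{a=0}^D\int_{\Delta_a}\nabla^aF\Big(\sum_{i=0}^a\theta_iz_i\Big)[x-z_0,\dots,x-z_{a-1}]\,d\theta ,$$
where $\Delta_a$ is the standard simplex. The map $K$ is a linear projection onto $\mathcal P_D$. At a node repeated $\mu$ times, it preserves all derivatives of order less than $\mu$ [23]. The formula shows that, for $D+1\le s$, the polynomial $Kf(\cdot;\xi)$ is bounded and is Lipschitz in the nodes and in $\xi$.

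For $\mathbf x=(x_0,\dots,x_j)$, write $K_{\mathbf x}$ for interpolation at these points with fixed multiplicities summing to $D+1$.

**Lemma 6 (Transfer to Polynomials).** *Let $D+1\le s$ and $n=\dim\mathcal P_D$. Suppose $T\subset\mathcal P_D\times\mathcal X^{j+1}$ is covered by $M$ balls of radius $h$. Consider the dyadic cubes of side $h$ containing a point $(x_0,\xi)$ such that $(K_{\mathbf x}f(\cdot;\xi),\mathbf x)\in T$ for some $x_1,\dots,x_j$. Their expected number is $O(Mh^{n-p})$.*

*Proof.* Round $\mathbf x$ and $\xi$ to cube centers $\bar{\mathbf x}$ and $\bar\xi$. Then $(K_{\bar{\mathbf x}}f(\cdot;\bar\xi),\bar{\mathbf x})$ is within $O(h)$ of one of the $M$ balls. Each ball allows $O(1)$ choices of $\bar{\mathbf x}$, and there are $h^{-p}$ choices of $\bar\xi$.

Condition on the coefficients of $q$ of degree greater than $D$. Then $K_{\bar{\mathbf x}}f(\cdot;\bar\xi)$ is a fixed polynomial plus the remaining part of $q$, so it has bounded density on $\mathcal P_D$. Each choice therefore occurs with probability $O(h^n)$. ∎

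### B. Proof of Lemma 1: Correctness

Assume inductively that $(x^\star,\xi)$ lies in an active cube for each open $\xi$ and each minimizer $x^\star$. By (1), $|\hat f^\star-f^\star|\le\tau h/4$, and $x^\star$ passes both candidate tests. Step 4 then preserves the inductive assumption.

For $x\in S_h(\xi)$, the first test gives $f(x;\xi)\le f^\star(\xi)+\tau h$. The second gives $f(x;\xi)\le f(y;\xi)+\tau|x-y|/2$ when $|x-y|\le h$. Together they imply (2).

In step 2, every candidate is $\alpha$-optimal because $\tau h\le\alpha$. In step 3, maximality puts a list point within $2r$ of each minimizer, and by (2) its value is at most $f^\star+2\tau r=f^\star+\alpha$. ∎

### C. Proof of the Upper Bound in Theorem 2(a)

Let $\mathcal N_h$ be the number of cubes subdivided at level $h$. The algorithm makes $O(1+\sum_h\mathcal N_h)$ queries. The sum is over levels with $\tau h>\alpha$, where $r<h$. Levels above any fixed $h_0>0$ contribute $O(1)$, so we take $h$ small. By (2) and the margin, all candidates then lie at distance $\gtrsim1$ from $\partial\mathcal X$.

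Call $(x_0,\dots,x_j)$ *flat* for $F$ if, for all $i$ and all $l\ne i$,
$$|\nabla F(x_i)|\le\tau,\qquad|x_i-x_l|\ge r,\qquad|F(x_i)-F(x_l)|\le\tau\min\{|x_i-x_l|,h\}.$$
Suppose $\xi$ stays open and $x_0\in S_h(\xi)$. Of $k+1$ candidates that are $2r$-separated, at most one is closer than $r$ to $x_0$. By (2), $x_0$ therefore begins a flat $(j+1)$-tuple for $f(\cdot;\xi)$, for every $j\le k$.

**Lemma 7 (Counting Subdivided Cubes).** *Let $s\ge4k+2$. Then $\mathbb E\mathcal N_h\lesssim h^{-p}$. If $1\le j\le k$ and $\tau/r^{j-1}\lesssim h$, then*
$$\mathbb E\mathcal N_h\lesssim h^{j-p}+h^{j-1-p}\,\tau/r^j .$$

*Proof.* The center of a subdivided cube satisfies $|\nabla_xf|\lesssim h$. This has probability $O(h^d)$, which gives the first bound.

For the second, let $n=\dim\mathcal P_{2j+1}$. Let $T$ be the tame set of pairs $(g,\mathbf x)$ with $g\in\mathcal P_{2j+1}$, $\|g\|\le C$ and $\mathbf x$ flat for $g$, where $C$ is a large constant. Kergin interpolation with doubled nodes preserves flatness. By Lemma 6, it suffices to cover $T$ by
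$$O\big(h^{-(n-j+1)}(h+\tau/r^j)\big) \tag{3}$$
balls of radius $h$. The proof has three steps: we solve an interpolation problem, use it to show that certain fibers of $T$ have small components, and deduce the cover.

**Step 1: Interpolation.** Choose a maximal $h$-separated subset of the tuple that contains $x_0$. Call its points *centers*, and let $I$ be their index set. For $i\notin I$, let $x_{z(i)}$ be a nearest center and put $\ell_i=|x_i-x_{z(i)}|\in[r,h]$. Every other center is at least $h/2$ from $x_i$.

Split $T$ into $O(1)$ tame pieces on which $I$ and $z$ are fixed. Put $a=|I|-1$ and $b=j-a$. Let $A_{\mathbf x}$ send a polynomial $\varphi$ to the $j+d|I|$ numbers
$$v_i=\nabla\varphi(x_i)\quad(i\in I),$$
$$y_i=\varphi(x_i)-\varphi(x_0)\quad(i\in I\setminus\{0\}),\qquad y_i=\varphi(x_i)-\varphi(x_{z(i)})\quad(i\notin I),$$
and set $y_0=0$. We claim that any data $(v,y)$ have a preimage with
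$$\|\varphi\|\lesssim h^{-4a}r^{-b}\Big(\sum_{i\in I}\big(|v_i|+|y_i|/h\big)+\sum_{i\notin I}r|y_i|/\ell_i^2\Big). \tag{4}$$

Let $L_{il}(x)=\langle x-x_l,x_i-x_l\rangle/|x_i-x_l|^2$. For $i\in I$, put $\omega_i=\prod_{l\in I\setminus\{i\}}L_{il}^2$. The polynomial
$$P(x)=\sum_{i\in I}\omega_i(x)\big[y_i+\langle v_i-y_i\nabla\omega_i(x_i),\,x-x_i\rangle\big]$$
matches the data at the centers. Since $|\nabla\omega_i(x_i)|\lesssim1/h$, it satisfies $\|P\|\lesssim h^{-2a}\sum_{i\in I}(|v_i|+|y_i|/h)$.

For $i\notin I$, put
$$\varphi_i=\prod_{l\in I}L_{il}^2\prod_{l\notin I,\ l\ne i}L_{il},\qquad\text{so that}\qquad\|\varphi_i\|\lesssim\ell_i^{-2}h^{-2a}r^{1-b}.$$
This polynomial has $y_i=1$ and all other data zero. We correct $P$ by multiples of the $\varphi_i$, with coefficients $O(|y_i|+\ell_i\|P\|)$. All degrees are at most $2j+1$, and (4) follows.

Split each piece further according to a set of $j+d|I|$ monomials whose minor in $A_{\mathbf x}$ has the largest absolute value. Let $W$ be their span. By Cramer's rule, the matrix $(A_{\mathbf x}|_W)^{-1}A_{\mathbf x}$ has entries bounded by $1$. Hence (4) holds for *every* $\varphi\in W$, with $(v,y)=A_{\mathbf x}\varphi$.

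**Step 2: Fibers.** Fix the centers and the coefficients of $g$ outside $W$. These are $d|I|+(n-j-d|I|)=n-j$ coordinates. Join two points in a component of the resulting fiber by a path as in (S1). Along it $\dot g\in W$, so we may integrate (4) with $\varphi=\dot g$.

For $i\in I$, the data of $\dot g$ are the derivatives of $\nabla g(x_i)$ and $g(x_i)-g(x_0)$. By flatness and (S1), $\int|v_i|\lesssim\tau$ and $\int|y_i|\lesssim\tau h$. For $i\notin I$,
$$y_i=\frac{d}{dt}\big[g(x_i)-g(x_{z(i)})\big]-\langle\nabla g(x_i),\dot x_i\rangle .$$
The condition $\ell_i\in[\lambda,2\lambda]$ holds on $O(1)$ intervals. On them, the bracket has variation $O(\tau\lambda)$ and $x_i$ travels a distance $O(\lambda)$. Summing over $\lambda=r,2r,4r,\dots$ gives
$$\int r|y_i|/\ell_i^2\lesssim\sum_\lambda r\tau/\lambda\lesssim\tau .$$

Thus the variation of $g$ on a component is at most a constant times
$$\tau h^{-4a}r^{-b}\le\max\{\tau h^{-4j},\,\tau r^{-j}\}\lesssim h+\tau/r^j,$$
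where we used $s\ge4k+2$.

**Step 3: Covering.** Let $T'$ be the projection of the piece to $g$ and the centers. The other points lie within $h$ of centers, so it suffices to cover $T'$. By Step 2 and (S2), $T'$ lies within $O(h+\tau/r^j)$ of a tame set of dimension at most $n-j$.

If $b=0$, this distance is $O(\tau h^{-4j})=O(h)$, and (3) follows from (S3).

If $b\ge1$, delete one non-center and repeat Steps 1 and 2 in the same polynomial space. This places $T'$ within $O(h+\tau/r^{j-1})=O(h)$ of a tame set of dimension at most $n-j+1$. Lemma 5 now gives (3). ∎

**Summing over levels.** For real $\beta\ge1$, put $h_\beta=\alpha^{\beta/((\beta+1)(s-1))}$. Then
$$\tau/r^\beta\asymp(h/h_\beta)^{(s-1)(\beta+1)}. \tag{5}$$
Let $H_u=h_u$ for $1\le u\le k$. Let $H_{k+1}\asymp\alpha^{1/s}$ be the last level at which step 4 can be reached. Levels $h\ge H_1$ contribute $O(H_1^{-p})$.

For $H_{u+1}\le h\le H_u$ we have $\tau/r^{u-1}\lesssim r<h$, so Lemma 7 gives
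$$\mathbb E\mathcal N_h\lesssim h^{u-p}+h^{u-1-p}\,\tau/r^u . \tag{6}$$
The first term sums to $O(H_{u+1}^{u-p}+\log(1/\alpha))$.

By (5), the second term is geometric in the level. If it decreases with $h$, its sum is $O(H_u^{u-1-p})$. Otherwise it is largest at $h=H_{u+1}$, where $\tau/r^u\lesssim h^2$. Indeed, at that point $\tau/r^u\asymp\tau^{1/(u+1)}$ if $u<k$, and $\tau/r^u\asymp h^{s-1-k}$ if $u=k$. The sum is then $O(H_{u+1}^{u+1-p}\log(1/\alpha))=O(H_{u+1}^{u-p})$.

Consequently,
$$\sum_h\mathbb E\mathcal N_h\lesssim\sum_{u=1}^{k}H_u^{-(p+1-u)}+\alpha^{-(p-k)/s}. \tag{7}$$
The right side is $O(\alpha^{-\bar e_k})$. Markov's inequality converts this into a fixed query budget with success probability $2/3$.

If $p>k(k+1)$, then $G(1)\le\dots\le G(k)$. Moreover, $G(k)\le(p-k)(1-1/s)$ holds once $(p-k)(3k+1)\ge k(4k+2)$, which is true here. Hence $e_k=\bar e_k=(p-k)/s$. ∎

**Proof of Corollary 4.** We have $G(u)=p+3-(u+1)-\frac{p+2}{u+1}\le(\sqrt{p+2}-1)^2$, which gives the query bound.

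With $u=k=p+1$ and $h=H_{k+1}$, inequality (6) gives $\mathbb E\mathcal N_h\lesssim h$. So with probability $1-O(\alpha^{1/s})$, all parameters are closed in step 3. Lemma 1 gives the coverage, since $r\lesssim\alpha^{1/s}$ at every level.

For $p\ge3$ we have $(\sqrt{p+2}-1)^2<p-\frac54<(p-1)(1-1/s)$. The lower bound for deterministic maps is Theorem 2(a) with $\delta=0$. ∎

### D. Proof of the Upper Bound in Theorem 2(b)

We must remove the even $u$ from the exponent. In one variable, the reason is that $t^{u+1}$ has no minimum when $u$ is even. The next lemma supplies the corresponding statement in any dimension.

Fix an even $u\le k$. Put $c=u-1$, $M=u+d(u+1)$, $D=2M+1$, $\mathcal P=\mathcal P_D$ and $n=\dim\mathcal P$.

Let $U_\beta(\lambda)$ be the set of $(g,\mathbf x)\in\mathcal P\times\mathcal X^{u+1}$ with $\|g\|\le1$ for which there are $\tau,r\in(0,1]$ satisfying $\tau\le\lambda r^\beta$ and
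$$|x_i-x_l|\ge r\ \ (i\ne l),\qquad|\nabla g(x_i)|\le\tau,\qquad|g(x_i)-g(x_0)|\le\tau,$$
$$g(y)\ge g(x_0)-\tau-|y-x_0|^{u+2}\quad\text{for }|y-x_0|\le1 . \tag{8}$$
Let $\tilde\Sigma_\beta=\bigcap_{\lambda>0}\overline{U_\beta(\lambda)}$. This compact semialgebraic set depends only on $d,u,\beta$.

**Lemma 8 (Dimension of the Limit Sets).** *We have $\dim\tilde\Sigma_c\le n-c$ and $\dim\tilde\Sigma_{c+1/2}\le n-u$.*

*Proof.* We first remove two exceptional sets. We then differentiate along the limit set, show that its tangent space determines an ideal, and rule out both possible shapes of that ideal.

**Step 1: Exceptional sets.** A polynomial with infinitely many critical points is constant on an infinite component of its critical set. It therefore has $M+1$ critical points with a common value. For fixed points these are $d(M+1)+M$ independent linear conditions, by the Hermite formula in Appendix C. Such polynomials form a set of dimension at most $n-M$, and the pairs $(g,\mathbf x)$ above them form a set of dimension at most $n-u$.

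All other fibers of $\tilde\Sigma_\beta\to\mathcal P$ are finite. So it suffices to bound the dimension of the image $\Sigma$.

Next, consider curves $\gamma$ that are graphs of polynomials of degree less than $u$ over a coordinate axis. Let $Z$ be the set of $g\in\mathcal P$ for which some such curve satisfies
$$\nabla g(\gamma(t))=O(t^u),\qquad g(\gamma(t))-g(\gamma(0))=O(t^{u+2}).$$
In coordinates that straighten $\gamma$, these are $du+1$ independent linear conditions on the $(u+1)$-jet of $g$. The curve and its base point have $d+(d-1)(u-1)$ parameters. Hence $\dim Z\le n-u$.

**Step 2: Differentiation.** Let $\beta\in\{c,c+\frac12\}$, and suppose $\Sigma$ has codimension $c'\le c$. Take an analytic piece $\Omega\subset\Sigma\setminus Z$ of top dimension. For $\sigma\in\Omega$ and $\varepsilon\in(0,1)$, choose semialgebraically a point $(g,\mathbf x)\in U_\beta(\varepsilon)$ with $\|g-\sigma\|\le\varepsilon$, together with its witnesses $\tau,r$.

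By (S4), after shrinking $\Omega$ and replacing $\varepsilon$ by a power, these choices are analytic at $\varepsilon=0$. Throughout this proof, limits and orders refer to $\varepsilon\to0$. We have $\tau=o(r^\beta)$.

Use the nearest-point projection of $g$ to $\Omega$ as the new coordinate $\sigma$. Then $w=g-\sigma$ is normal to $\Omega$. After shrinking again, $\tau$ is a power of $\varepsilon$ times a nonvanishing analytic function. The same holds for $w$, unless $w\equiv0$.

Let $\partial$ be a derivative along $\Omega$, or $\varepsilon\,\partial_\varepsilon$. An analytic function bounded by $\tau$ is divisible by $\tau$, so $\partial[g(x_i)-g(x_0)]=O(\tau)$. Also $\partial x_i=O(1)$ and $|\nabla g(x_i)|\le\tau$. The chain rule gives
$$(\partial g)(x_i)-(\partial g)(x_0)=O(\tau). \tag{9}$$

Fix $\sigma$, let $V$ be the tangent space of $\Omega$ there, and put $\nu=\|w\|$. For $\varphi\in V$ we have $\partial_\varphi g=\varphi+O(\nu\|\varphi\|)$. These derivatives form a subspace $V_\varepsilon$ of codimension $c'$.

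Any values at $a+1$ of the points $x_i$ can be interpolated by products of the $L_{il}$, with norm $O(r^{-a})$ times the largest absolute value. The span of $a$ of these Lagrange polynomials meets every subspace of codimension less than $a$ nontrivially. This proves:

> **(L)** Given $a+1$ of the points, every subspace of codimension less than $a$ contains a unit vector whose oscillation on those points is $\gtrsim r^a$.

Applied to $V_\varepsilon$, (L) and (9) give $r^{c'+1}\lesssim\tau=o(r^\beta)$. Thus $c'+1>\beta$, which forces $c'=c$. This proves the first assertion of the lemma.

From now on $\beta=c+\frac12$, and we seek a contradiction. Put $\kappa=\tau/r^c$, so that $\kappa\to0$.

**Step 3: The ideal.** We record three consequences of Step 2. In the first two, $Y$ is any set of $c+1$ of the $c+2$ points.

(i) *If $\psi_\varepsilon\to\psi$ in $\mathcal P$ and $\psi_\varepsilon$ has oscillation $o(r^c)$ on $Y$, even along a sequence, then $\psi\in V$.* Otherwise $V_\varepsilon+\mathbb R\psi_\varepsilon$ would contradict (L). In particular, $V$ contains the constants.

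(ii) *Every $\varphi\in V$ is within $O(\kappa\|\varphi\|)$ of a polynomial that is constant on $Y$.* If $w\not\equiv0$, then $\varepsilon\partial_\varepsilon w/\nu$ tends to a nonzero normal vector and has oscillation $O(\tau/\nu)$ by (9). So (i) gives $\nu\lesssim\kappa$. Now correct $\partial_\varphi g$ by Lagrange interpolation on $Y$.

(iii) *There are weights with $\max_i|\zeta_i|=1$ and $|\sum_i\zeta_i\varphi(x_i)|\lesssim\tau\|\varphi\|$ for all $\varphi\in\mathcal P$.* Choose them to sum to zero and to annihilate a fixed complement of $V$. These are $c+1$ conditions on $c+2$ unknowns. Then use (9).

Let $y$ be a point whose weight has absolute value $1$. Let $z$ be the point farthest from $y$, and take $Y$ to be all the points except $z$. For each point $x'\ne y$ of the tuple, put $L_{x'}(x)=\langle x-x',y-x'\rangle/|y-x'|$. Let
$$Q=\prod_{x'\in Y\setminus\{y\}}L_{x'} .$$
Applying (iii) to $QL_z$ gives $r^c|y-z|\lesssim\tau$. The tuple thus has diameter $O(\kappa)$ and converges to a single point $x^\circ$. Let $\mathfrak m\subset\mathbb R[x]$ be the ideal of polynomials vanishing at $x^\circ$.

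Let $\mathfrak a$ be the set of limits of polynomials of bounded degree that vanish on $Y$. It is an ideal contained in $\mathfrak m$, with the following properties.

- It contains $\mathfrak m^{c+1}$. Take products of $c+1$ affine functions, one vanishing at each point of $Y$.
- It contains the partial derivatives of $\sigma$. Subtract from those of $g$ their Lagrange interpolants on $Y$, which have norm $O(\kappa)$.
- It satisfies $\mathfrak a\cap\mathcal P=V\cap\mathfrak m$. The inclusion $\supset$ follows from (ii). For $\subset$, if $\varphi_\varepsilon\to\varphi\in\mathcal P$ and $\varphi_\varepsilon$ vanishes on $Y$, apply (i) to $\varphi+K_Y(\varphi_\varepsilon-\varphi)$.

It follows that $\mathbb R[x]/\mathfrak a$ is a local algebra of dimension $c+1=u$.

**Step 4: The case $\mathfrak m^c\not\subset\mathfrak a$.** The first $c+1$ powers of the maximal ideal of this algebra are then distinct, so each successive quotient has dimension one. The algebra is therefore $\mathbb R[t]/(t^u)$, where $t$ is some coordinate of $x-x^\circ$.

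Expressing the other coordinates as polynomials in $t$ gives a curve $\gamma$ through $x^\circ$ with $\nabla\sigma(\gamma(t))=O(t^u)$. Hence
$$\sigma(\gamma(t))-\sigma(x^\circ)=a_0t^{u+1}+O(t^{u+2}).$$
The limit of (8) bounds the left side below by $-C|t|^{u+2}$. Since $u+1$ is odd, $a_0=0$. Thus $\sigma\in Z$, a contradiction.

**Step 5: The case $\mathfrak m^c\subset\mathfrak a$.** We first show that the tuple lies within $O(\kappa)$ of $x^\circ$.

Let $t\notin V$ be a linear form in $x-x^\circ$. Such forms exist because $\mathfrak a\ne\mathfrak m$, and hence they span all linear forms. Since $\mathcal P=V+\mathcal P_c$, we can extend $b_1=t$ to a basis $b_1,\dots,b_c\in\mathcal P_c$ of a complement of $V$.

By (ii), the polynomials constant on $Y$ form a subspace within $O(\kappa)$ of $V$, as both have codimension $c$. So $1,b_1,\dots,b_c$ is a basis of the functions on $Y$. Moreover, in the expansion of any fixed element of $\mathcal P$, the coefficients of $b_1,\dots,b_c$ are within $O(\kappa)$ of their limits.

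Consider multiplication by $t$ in this basis. Its first diagonal entry is zero, because $t\cdot1=b_1$. Its trace is therefore within $O(\kappa)$ of its limit. But the trace equals $\sum_{x'\in Y}t(x')$, which tends to zero. Thus the centroid of $Y$, and hence the whole tuple, is within $O(\kappa)$ of $x^\circ$.

It follows that $Q$ is within $O(\kappa)$ of a bounded element of $\mathfrak m^c\cap\mathcal P\subset V$. By (ii), $Q-\chi$ is constant on $Y$ for some $\chi$ with $\|\chi\|\lesssim\kappa$. The constant is $O(\kappa)$, because $Q$ vanishes at a point of $Y$, so we absorb it into $\chi$. Replacing $\chi$ by $K_Y\chi$, we may also assume $\deg\chi\le c$.

Now $\chi L_z$ and $QL_z$ agree on the whole tuple. By (iii),
$$r^{c+1}\le|Q(y)L_z(y)|\lesssim\tau\kappa=\tau^2/r^c .$$
This contradicts $\tau=o(r^{c+1/2})$. ∎

**Completing the proof.** The largest distance from $U_\beta(\lambda)$ to $\tilde\Sigma_\beta$ is a bounded semialgebraic function of $\lambda$ that tends to zero. It is therefore $O(\lambda^\theta)$. Choose one $\theta=\theta(d,k)\in(0,1]$ for all even $u\le k$ and both values of $\beta$. Take $s_0$ so large that $s\ge s_0$ implies $s\ge4k+2$, $s\ge D+1$ for all these $u$, and
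$$\theta(s-1)\ge\max\{2k,\,p+1\}.$$

Return to the $\tau$ and $r$ of the algorithm. Take a flat $(u+1)$-tuple of candidates, and let $g=K_{\mathbf x}f(\cdot;\xi)$. Here $x_1,\dots,x_u$ are doubled and $x_0$ has multiplicity $D+1-2u\ge u+2$.

Then $g$ and $f(\cdot;\xi)$ share their $(u+1)$-jet at $x_0$. By (2), and because $x_0$ is bounded away from $\partial\mathcal X$, the polynomial $g/C$ satisfies (8) for a large constant $C$. So $(g/C,\mathbf x)\in U_\beta(\tau/r^\beta)$ for both values of $\beta$.

For $h\le h_{u-1/2}$ we have $\tau/r^c\lesssim\tau^{1/(2u-1)}$, and hence $(\tau/r^c)^\theta\lesssim h$. Lemmas 8, 5 and 6, together with (5), give
$$\mathbb E\mathcal N_h\lesssim h^{u-p}+h^{u-1-p}\,(h/h_{u-1/2})^{p+1}.$$
Redefine $H_u=h_{u-1/2}$ for even $u$, and keep (6) for odd $u$. In every range, the second term now decreases geometrically with $h$. So (7) holds with the new $H_u$.

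It remains to bound the even terms of (7). Put $v=p+1-u$. These terms are bounded when $v\le0$, so assume $v\ge1$. The mediant inequality and $u\ge2$ give
$$\max\{G(u-1),G(u+1)\}\ \ge\ \frac{(v+1)+(v-1)}{\frac u{u-1}+\frac{u+2}{u+1}}\ =\ \frac{v}{1+\frac u{u^2-1}}\ \ge\ v\,\frac{u-\frac12}{u+\frac12}.$$
Divided by $s-1$, the right side is the exponent of the $u$-th term. The left side is at most $(s-1)e_k$. This is immediate if $u<k$. If $u=k$, use $G(k+1)/(s-1)\le(p-k)/s$. Hence the expected number of queries is $O(\alpha^{-e_k})$. ∎

### E. Proofs of the Lower Bounds

We construct families whose ties or flat minima survive the perturbation, hide independent bumps along them, and show that a learner must inspect most of the bumps.

**Step 1: Base families.** Write $\xi=(\xi',\xi'')$ with $\xi'\in\mathbb R^c$ and $c<p$. The base family $F$ does not depend on $\xi''$.

*Ties* ($c=k<p$). Fix distinct interior points $z_0,\dots,z_k$. Let $\chi_i$ be smooth, equal to $1$ near $z_i$ and to $0$ near the others. Put
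$$F=c_1\Big[\prod_{i=0}^k|x-z_i|^2+c_2\sum_{i=1}^k(\xi_i-\tfrac12)\chi_i(x)\Big].$$

*Flat minima* ($c=u-1$, with $u\le\min\{k,p\}$ odd). Write $x-(\frac12,\dots,\frac12)=(t,y)\in\mathbb R\times\mathbb R^{d-1}$. Put
$$F=c_1\Big[t^{u+1}+|y|^2+c_2\sum_{i=1}^{u-1}(\xi_i-\tfrac12)t^i\Big].$$

The terms of $e_k$ not covered by these cases are nonpositive.

Let $F_a$ be $F$ translated by a vector $a$ that is uniform in a small fixed ball of $\mathbb R^{d+c}$. For small $c_1,c_2$, every $F_a$ has derivatives bounded by $\frac12$ and a uniformly positive boundary margin. Take $m_0$ less than half of this margin. Put $\Phi=F_a+q$. For small $\rho$, the following holds.

*Ties.* The implicit function theorem gives $\bar\xi'$ and points $\bar x_i$ near $z_i$ that are critical points of $\Phi(\cdot;\bar\xi')$ with equal values. They are nondegenerate global minimizers, and
$$\Phi(x;\bar\xi')-\min\Phi(\cdot;\bar\xi')\gtrsim\min_i|x-\bar x_i|^2.$$

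*Flat minima.* The function $\Phi$ is strongly convex in $y$. Its partial minimum $\phi(t;\xi')$ is attained on a smooth curve, and $\partial_t^{u+1}\phi\asymp1$. The equations $\partial_t\phi=\dots=\partial_t^u\phi=0$ in the unknowns $(t,\xi')$ have an invertible Jacobian at $q=0$, so they have a solution $(\bar t,\bar\xi')$. There
$$\phi(t;\bar\xi')-\phi(\bar t;\bar\xi')\asymp(t-\bar t)^{u+1}.$$
So $\Phi(\cdot;\bar\xi')$ has a unique minimizer $\bar x_0$, and it exceeds its minimum by $\gtrsim|x-\bar x_0|^{u+1}$.

In both cases, given $q$, each map $a\mapsto(\bar x_i,\bar\xi')$ is $C^1$-close to a translation. Each of these points therefore has a bounded density.

**Step 2: Bumps.** Choose a constant $\eta\le\frac14$ such that, for every small dyadic $h$, all coordinates of all $(\bar x_i,\bar\xi')$ are at least $2\eta h$ from $h\mathbb Z$ with probability at least $0.99$. We work on this event.

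Let $b$ be smooth and compactly supported in $(0,1)^{d+p}$. On $[\eta,1-\eta]^{d+p}$, let it equal $1$ for ties, and the first coordinate for flat minima. With $o_R$ the lowest corner of the dyadic cube $R$, put
$$f_0=F_a-c_3h^s\sum_R\zeta_R\,b\big((\,\cdot-o_R)/h\big).$$
The $\zeta_R$ are independent and uniform on $\{0,1\}$ for ties, and on $\{1,\vartheta,\dots,\vartheta^k\}$ for flat minima, where $\vartheta>0$ is a small constant. For small $c_3$ and $h$, every such $f_0$ satisfies Assumption 1.

Choose $h\asymp\alpha^{1/s}$ for ties and $h\asymp h_u$ for flat minima, with sufficiently large constants. In both cases $\alpha\lesssim h^s$.

A *site* is a parameter $(\bar\xi',\xi'')$ with $\xi''$ the center of a dyadic cube of side $h$. There are $h^{-(p-c)}$ sites. The cubes of a site are those containing the points $(\bar x_i,\bar\xi',\xi'')$, and different sites have different cubes.

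Since $s>k+1$, the growth of $\Phi$ dominates both the bumps and $\alpha$ outside the balls $B(\bar x_i,\eta h)$. At a site, $L_\alpha$ therefore lies in these balls and depends only on the $\zeta_R$ of that site's cubes. We claim that there are $k+1$ assignments of these variables whose sets $L_\alpha$ are pairwise disjoint.

For ties, lower exactly one well. Since $c_3h^s>\alpha$, the set $L_\alpha$ lies in the ball of that well.

For flat minima, $f=\Phi-\lambda(t-\bar t)+\text{const}$ on the ball, where $\lambda=c_3\zeta_Rh^{s-1}$. Moving along the minimizing curve by a small multiple of $\lambda^{1/u}\ll h$ lowers $f$ by at least $c_4\lambda^{1+1/u}$. Our choice of $h$ makes this at least $2\alpha$ for every value of $\zeta_R$. Every point of $L_\alpha$ thus satisfies
$$c_5(t-\bar t)^{u+1}-\lambda(t-\bar t)\le-\tfrac12c_4\lambda^{1+1/u},$$
which forces
$$\tfrac12c_4\lambda^{1/u}\le t-\bar t\le(\lambda/c_5)^{1/u}.$$
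The constants $c_4,c_5$ do not depend on $\vartheta$. For small $\vartheta$, these intervals are disjoint for the $k+1$ values of $\lambda$. This proves the claim.

**Step 3: Uninspected sites.** A learner making at most $h^{-(p-c)}/2$ queries leaves at least half of the sites with no query in the interior of their cubes. Condition on $a$, $q$, the learner's randomness, and the $\zeta_R$ of all queried cubes. The output policy is then fixed, while the remaining $\zeta_R$ are still independent and uniform.

Since $1-\delta>1/(k+1)$, the policy gives mass less than $1-\delta$ to one of the $k+1$ disjoint sets at each uninspected site. So it fails at each such site independently, with probability bounded below by a positive constant. Its overall success probability is at most $0.01+o(1)$, and the same bound holds for some fixed $f_0$.

Hence $N(\alpha,\delta)\gtrsim h^{-(p-c)}$. This is of order $\alpha^{-(p-k)/s}$ for ties and $\alpha^{-G(u)/(s-1)}$ for flat minima, which completes the proof of Theorem 2. ∎

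**Proof of Theorem 3.** Use the tie construction. By the density bound in Step 1, a query chosen in advance lies in a cube of some site with probability $O(h^{d+k})$. Suppose the learner makes at most $c_6h^{-(d+p)}$ queries, with $c_6$ small. By Markov's inequality, with probability at least $0.99$ it leaves half of the $h^{-(p-k)}$ sites uninspected. Step 3 then bounds its success probability by $0.02+o(1)$. Since $h\asymp\alpha^{1/s}$, the theorem follows. ∎
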